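\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Diff}{\operatorname{Diff}}

\title{Asymmetrically Decentralized Federated Learning\\ at the Pace of the Typical Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

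\begin{abstract}
Decentralized Federated Learning (DFL) on time-varying directed graphs needs neither a server nor two-way links. However, its guarantees are governed by the worst-connected part of the network. The $\cO(1/\sqrt T)$ rate of DFedSGPSM assumes bounded gradients, gains nothing in its leading term from the number $n$ of clients or the number $K$ of gradients per round, and contains constants that can be exponential in $n$. We propose DFedNest, which estimates the global gradient on nested sets of clients and contacts slow clients rarely. Each message is one model-sized vector and a header. Assuming only smoothness and bounded variance, DFedNest attains the rate $\cO(1/\sqrt{nKT}+\tau\Lambda/T)$. Here $\tau$ is at most the \emph{root mean square} of the clients' latencies, and $\Lambda=\cO(\log n)$ is a constant when $K$ is large. The largest latency is paid for only in a start-up cost. Under mean-squared smoothness the rate improves to $\cO((nKT)^{-2/3}+\tau/T)$, with no logarithm. With enough local steps, the Hessian dissimilarity of the clients replaces the smoothness constant in the network term. A lower bound shows that the resulting term is optimal up to a constant for equal latencies, and up to a polylogarithmic factor for every latency profile.
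\end{abstract}

\section{Introduction}

In Federated Learning (FL), $n$ clients train a common model while their data stay local. Decentralized FL (DFL) does so by peer-to-peer messages. When links are one-way and change from round to round, doubly stochastic mixing is unavailable, and the usual substitute is Push-Sum \citep{kempe,nedic,assran}.

\citet{li} combined Push-Sum with $K$ local steps, momentum and Sharpness-Aware Minimization (SAM) in the algorithm DFedSGPSM. They assume that the union of any $\mathcal B$ consecutive graphs is strongly connected, that the losses are $L$-smooth, and that noise, heterogeneity and gradients are bounded by $\sigma$, $\sigma_g$ and $B$. For fixed momentum, initial point $0$ and initial gap $\Delta$, their Theorem 1 and Corollary 1 bound the mean squared gradient norm over $T$ rounds by
\begin{equation}\label{eq:old}
\cO\Big(\frac{L\Delta+\sigma^2}{\sqrt T}+\frac{\sigma^2+\sigma_g^2+B^2}{\delta T}+\frac{C^2(B^2+\sigma^2)}{(1-q)^2T}+\frac1T\Big),
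\end{equation}
where $\delta,C,q$ are Push-Sum constants. This leaves three problems. First, the leading term does not decrease with $n$ or $K$. Second, the Push-Sum constants can be exponential in $n$. Third, one badly connected client determines $\mathcal B$, and so it degrades the bound for the whole run. Later work has made progress on the first two problems, mostly for static or doubly stochastic networks. The third is shared by all bounds stated through a worst-case mixing time or diameter.

Our algorithm DFedNest starts from the following observation. To estimate how the global gradient changed over $2^j$ steps, one may ignore slightly less than a $2^{-j}$ fraction of the clients, and it suffices to sample $8^j$ of the others. Such an estimate is needed only once in $2^j$ steps. Frequent estimates therefore use a few fast clients, and the cost of reaching many clients, or slow ones, is spread over long intervals.

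To state the outcome, we give each client its own latency $D_i$ (Section~\ref{sec:network}). The choice $D_i=(n-1)\mathcal B$ is always valid. Our bounds depend on the network through a start-up cost and an effective latency $\tau\le(\frac1n\sum_iD_i^2)^{1/2}$. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item Without bounded gradients or bounded heterogeneity, we obtain the rate $\cO(\sqrt{L\Delta\sigma^2/(nKT)}+\tau\Lambda L\Delta/T)$ with absolute constants, where $\Lambda=\cO(\log n)$ (Theorem~\ref{thm:main}). The latency $\tau$ can be smaller than the dynamic diameter of the network by a factor close to $n$.
\item We show that local steps save rounds. For large $K$, the factor $\Lambda L$ is replaced by the Hessian dissimilarity $H\le 2L$ (Theorem~\ref{thm:main}).
\item Under mean-squared smoothness, we obtain the optimal noise term together with this network term, with no logarithm in either (Theorem~\ref{thm:mss}).
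\item We prove a lower bound for every latency profile, valid for messages of any size (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}

Three lines of research bear on our results.

\textbf{Decentralized optimization on directed and time-varying graphs.} Rates that are optimal up to logarithms, in terms of spectral quantities, are known for time-varying doubly stochastic matrices \citep{huang} and for static column-stochastic matrices \citep{liang}. On time-varying digraphs, Push-ASGD \citep{chen} exploits mean-squared smoothness, but its analysis gives no linear speedup. Stochastic Push-Pull can provably lose the linear speedup on such graphs \citep{wang}. PULM \citep{pulm} works without out-degrees. It uses exact gradients, client indices and an $n$-dimensional header, and its bound depends on the smallest entry of a product of mixing matrices. LASPP \citep{dong} has an asymptotic linear speedup in $n$ and $K$ under mean-squared smoothness, on a static digraph.

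\textbf{Variance reduction and local steps.} Recursive gradient differences come from SARAH and SPIDER \citep{sarah,spider}. Nesting them over several time scales is due to \citet{zhou}, and binary-tree versions appear in private optimization \citep{asi,arora}. \citet{jiang} study variance reduction when different ways of selecting clients have different costs. Our local phase, in which one client takes corrected steps, is taken from the server-based methods of \citet{murata} and \citet{patel}.

\textbf{Dynamic networks and network coding.} Flooding in adversarial dynamic networks was studied by \citet{kuhn}. Random linear network coding \citep{koetter,ho} has been applied to such networks \citep{haeupler} and to the communication of sums \citep{ramamoorthy}. Our summation routine uses the standard algebraic argument of this literature. It serves as a tool here, and we prove what we need in full.

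Besides \citet{li}, the closest works are \citet{tyurin} and \citet{patel}. The former aggregate gradients at a pivot client along spanning trees, an idea whose pivot we borrow. For heterogeneous losses they pay the largest distance in the network at every step. The latter obtain the server-based counterpart of our Theorem~\ref{thm:mss}. What we add is to tie the time scales of the estimator to nested sub-networks. This carries server-type rates over to unknown, changing digraphs and replaces the largest latency by a mean.

\section{Methodology}

This section fixes the model and describes the algorithm.

\subsection{Notations and preliminary}
There are $n\ge2$ clients, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\log$ has base $2$, and $\cO(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. We index rounds by $r$, outer steps by $t$ and local steps by $k$. The total number of rounds is $T$.

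\subsection{Problem setup}
The clients share an initial point $\x^0$ and look for a stationary point of
\[
f(\x)=\frac1n\sum_{i=1}^nf_i(\x),\qquad f_i(\x)=\E_{\xi\sim\mathcal D_i}F_i(\x;\xi),\qquad \x\in\R^d,
\]
where $f(\x^0)-\inf f\le\Delta$. Only client $i$ can sample from $\mathcal D_i$, and all samples are independent. With $b$ fresh samples and $2b$ gradient evaluations, it can compute
\[
\Diff_i(\x,\y;b)=\frac1b\sum_{l=1}^b\big(\nabla F_i(\x;\xi_l)-\nabla F_i(\y;\xi_l)\big).
\]

\subsection{Directed communication network}\label{sec:network}
In round $r$, each client evaluates at most $K$ stochastic gradients and then broadcasts one message. The message reaches its out-neighbors in a digraph $\mathcal G(r)=([n],\mathcal E(r))$. Clients know $n$ and their own indices. They know neither the graphs nor their out-degrees, and the graphs may be chosen by an adaptive adversary.

A set $\cC\subseteq[n]$ \emph{floods in time $R$} if, for every $r$ and all $i,i'\in\cC$, there are $i=i_0,i_1,\dots,i_R=i'$ in $\cC$ such that $i_{l+1}=i_l$ or $(i_l,i_{l+1})\in\mathcal E(r+l)$ for each $l<R$. Positive integers $D_1,\dots,D_n$ form a \emph{latency profile} if
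\[
\cC(R):=\{i:D_i\le R\}\quad\text{floods in time $R$, for every integer }R\ge1 .
\]
We number the clients so that $D_1\le\dots\le D_n$, and put
\begin{equation}\label{eq:tau}
D=D_n,\qquad \mu_s=\Big(\frac1n\sum_{i=1}^nD_i^s\Big)^{1/s},\qquad \tau=\min_{1<s\le2}\frac{\mu_s}{(s-1)^3}.
\end{equation}
Take $s=2$, or take $s=1+1/\log n$ and use $\mu_s\le n^{1-1/s}\mu_1$. This gives
\begin{equation}\label{eq:taubounds}
1\le\tau\le\mu_2\le D,\qquad \tau\le2\mu_1\log^3n .
\end{equation}

Three examples illustrate the definition.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Under the connectivity assumption of \citet{li}, $D_i=(n-1)\mathcal B$ is a profile, because a message reaches at least one new client in every $\mathcal B$ rounds. More generally, all $D_i$ may be set to the dynamic diameter, which is the least time in which $[n]$ floods.
\item On a static digraph, let $\varrho_i$ be the round-trip distance between $i$ and a fixed client. Then $D_i=\max\{1,2\varrho_i\}$ is a profile, because every client $i'$ on a shortest round trip through $i$ has $\varrho_{i'}\le\varrho_i$.
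\item Let $n-1$ clients always form a complete graph, which the last client joins once every $\mathcal B=\lfloor n^{0.9}\rfloor$ rounds. Then $(1,\dots,1,\mathcal B)$ is a profile. The dynamic diameter is $\mathcal B$, but $s=10/9$ shows that $\tau=\cO(1)$. Any fixed exponent below $1$ can replace $0.9$.
\end{enumerate}

\subsection{DFedNest algorithm}

\textbf{Nested cores.} Let $s$ attain the minimum in \eqref{eq:tau}, and fix integers $J\ge1$ and $m\in[n]$. For $0\le j<J$ define
\begin{equation}\label{eq:cores}
p_j=\tfrac14\big(1-2^{-\frac{s-1}2}\big)2^{-\frac{s+1}2j},\quad
R_j=\big\lfloor\mu_sp_j^{-1/s}\big\rfloor,\quad
\cC_j=\cC(R_j),\quad
m_j=\min\{|\cC_j|,8^jm\}.
\end{equation}
Set $R_J=D$, $\cC_J=[n]$ and $m_J=n$. The cores $\cC_j$ increase with $j$, and $\cC_j$ floods in time $R_j$. Markov's inequality and a geometric sum give
\begin{equation}\label{eq:markov}
n-|\cC_j|\le p_jn\le n/4\quad(j<J),\qquad \sum_{j<J}2^jp_j\le\frac14 .
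\end{equation}
Client $1$ belongs to every core, and we call it the \emph{pivot}. It needs no special links.

\textbf{Communication.} Inside $\cC_j$, a message reaches everybody in $R_j$ rounds if its recipients keep repeating it. The routine \textsc{Sum} of Appendix~\ref{app:sum} adds up $m_j$ vectors held by clients of $\cC_j$ in $(2\lceil\log m_j\rceil+1)R_j$ rounds. Every message consists of one vector in $\R^d$, which is a linear combination of $\x^0$ and stochastic gradients, and a header of $\cO(n^2)$ numbers. Headers are computed from the communication pattern and from random numbers alone.

\textbf{Dyadic estimator.} The \emph{level} $\lambda(t)$ of step $t$ is the largest $j\le J$ such that $2^j$ divides $t$. At level $J$, the estimate $\bu^t$ of $\nabla f(\x^t)$ is computed afresh by all clients. At a level $j<J$, it is obtained by correcting the estimate at the \emph{parent} $t^-=t-2^j$. The parent has a higher level, so the clients of $\cC_j$ have already received $\x^{t^-}$.

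\begin{algorithm}[ht]
\small
\caption{DFedNest}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\x^0$; step size $\eta$; integers $N,Q,J,m$; batch sizes $b_0,\dots,b_J,b$; Option I or II.
\FOR{$t=0,\dots,N-1$}
\STATE set $j=\lambda(t)$; only clients of $\cC_j$ take part in this step
\STATE the pivot draws a uniform $m_j$-element subset $I^t\subseteq\cC_j$ and floods $(\x^t,I^t)$
\IF{$j=J$}
\STATE each client $i$ lets $\g_i$ be the mean of $b_J$ fresh stochastic gradients at $\x^t$
\STATE $\bu^t=\frac1n\textsc{Sum}(\g_i:i\in[n])$
\ELSE
\STATE each $i\in I^t$ computes $\g_i=\Diff_i(\x^t,\x^{t^-};b_j)$
\STATE $\bu^t=\bu^{t^-}+\frac1{m_j}\textsc{Sum}(\g_i:i\in I^t)$
\ENDIF
\STATE the pivot sets $\y^t_0=\x^t$, $\bv^t_0=\bu^t$ and $\y^t_1=\y^t_0-\eta\bv^t_0$
\FOR{$k=1,\dots,Q-1$}
\STATE set $k'=0$ in Option I, and $k'=k-1$ in Option II
\STATE $\bv^t_k=\bv^t_{k'}+\Diff_1(\y^t_k,\y^t_{k'};b)$ and $\y^t_{k+1}=\y^t_k-\eta\bv^t_k$
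\ENDFOR
\STATE $\x^{t+1}=\y^t_Q$
\ENDFOR
\STATE the pivot floods $\hat\x=\y^t_k$ to all clients, with $(t,k)$ uniform over $0\le t<N$, $0\le k<Q$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses neither SAM nor heavy-ball momentum, since neither improves the rate in the theorem of \citet{li}. Its output is a model that every client holds, whereas \eqref{eq:old} concerns the average of the clients' models.

\section{Convergence analysis}

We state the assumptions and results here. The proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Client-wise connectivity]\label{as:net}
The graph sequence has a latency profile $D_1,\dots,D_n$, which the clients know.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $i$ and $\x$, $\E\nabla F_i(\x;\xi)=\nabla f_i(\x)$ and $\E\|\nabla F_i(\x;\xi)-\nabla f_i(\x)\|^2\le\sigma^2$.
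\end{assumption}

\begin{assumption}[Hessian dissimilarity]\label{as:sim}
Each $\nabla f_i-\nabla f$ is $H$-Lipschitz, where $0\le H\le2L$.
\end{assumption}

\begin{assumption}[Mean-squared smoothness]\label{as:mss}
For all $i,\x,\y$, $\E\|\nabla F_i(\x;\xi)-\nabla F_i(\y;\xi)\|^2\le L^2\|\x-\y\|^2$.
\end{assumption}

Assumption~\ref{as:sim} only names a constant, as it always holds with $H=2L$. Hence, for known $\mathcal B$, Assumptions~\ref{as:net}--\ref{as:sim} follow from the first three of the five assumptions of \citet{li}. Assumption~\ref{as:mss} is an additional hypothesis, and Theorem~\ref{thm:main} does not use it.

The analysis has three difficulties. (1) Leaving out slow clients biases the estimator, and the biases of different levels may point in the same direction. (2) No gradient bound is available, so bias and sampling error must be absorbed by the descent of the algorithm itself. (3) Higher levels use more clients, slower clients and larger batches, and their total cost must still be summable.

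\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:sim} hold and $0<\epsilon^2\le2L\Delta$. With the parameters of Appendix~\ref{app:main}, Algorithm~\ref{alg} achieves $\E\|\nabla f(\hat\x)\|^2\le\epsilon^2$ in $T=\cO(D\log n+\min\{T_1,T_2\})$ rounds, where
\[
T_1=\frac{\tau\Lambda L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{nK\epsilon^4},\qquad
T_2=\frac{\tau H\Delta}{\epsilon^2}+\frac{L\Delta}{K\epsilon^2}+\frac{L\Delta\sigma^2}{K\epsilon^4},\qquad
\Lambda=\log\Big(2+\min\Big\{n,\frac{\sigma^2}{K\tau\epsilon^2}\Big\}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:mss}
Let Assumptions~\ref{as:net}--\ref{as:mss} hold and $0<\epsilon^2\le2L\Delta$. With the parameters of Appendix~\ref{app:main}, Algorithm~\ref{alg} achieves $\E\|\nabla f(\hat\x)\|^2\le\epsilon^2$ in
\[
T=\cO\Big(D\log n+\frac{\tau H\Delta}{\epsilon^2}+\sqrt{\frac\tau K}\,\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{nK\epsilon^3}+\frac{\sigma^2}{nK\epsilon^2}\Big)\quad\text{rounds.}
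\]
\end{theorem}

Solving for $\epsilon$ gives rates that can be compared with \eqref{eq:old}.

\begin{corollary}\label{cor}
There is an absolute constant $c_0$ such that, for any budget of $T\ge c_0D\log n$ rounds, each of the following is achievable under Assumptions~\ref{as:net}--\ref{as:sim}:
\begin{align}
\E\|\nabla f(\hat\x)\|^2&=\cO\Big(\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\frac{\tau L\Delta}{T}\log\Big(2+\min\Big\{n,\frac{\sigma^2T}{K\tau^2L\Delta}\Big\}\Big)\Big),\label{eq:rate1}\\
\E\|\nabla f(\hat\x)\|^2&=\cO\Big(\sqrt{\frac{L\Delta\sigma^2}{KT}}+\frac{L\Delta}{KT}+\frac{\tau H\Delta}{T}\Big).\label{eq:rate2}
\end{align}
If Assumption~\ref{as:mss} also holds, then so is
\begin{equation}\label{eq:rate3}
\E\|\nabla f(\hat\x)\|^2=\cO\Big(\Big(\frac{L\Delta\sigma}{nKT}\Big)^{2/3}+\frac{\sigma^2}{nKT}+\sqrt{\frac\tau K}\,\frac{L\Delta}T+\frac{\tau H\Delta}{T}\Big).
\end{equation}
\end{corollary}

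For the lower bound, call an algorithm \emph{zero-respecting} if it starts at $0$ and each client's queries, transmitted vectors and output use only coordinates that were nonzero in a gradient it computed or a vector it received. Both DFedSGPSM and DFedNest are of this kind.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $D_1\le\dots\le D_n$ be positive integers, $0<H\le2L$ and $\Delta,\epsilon>0$, and let $1\le n_0\le n/2$ be an integer. There are a graph sequence and losses, in a suitable dimension, that satisfy Assumptions~\ref{as:net}--\ref{as:mss} with $\sigma=0$, and on which every zero-respecting algorithm needs at least
\[
\frac{D_{n-n_0+1}}2\Big(c\,\frac{n_0}{n}\,\frac{H\Delta}{\epsilon^2}-2\Big)
\]
rounds to achieve $\E\|\nabla f(\hat\x)\|^2\le\epsilon^2$. This holds for every $K$ and every message size.
\end{theorem}

\begin{remark}[Comparison with DFedSGPSM]
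The rate \eqref{eq:rate1} has a linear speedup in $n$ and $K$, and it is $\cO(1/T)$ when $\sigma=0$. None of $B,\sigma_g,\delta,C,q$ appears in it, and one can always arrange $\tau\le D\le(n-1)\mathcal B$. The graphs may also depend on the run, as they do under loss-based neighbor selection.
\end{remark}

\begin{remark}[Comparison with other work]
The dynamic diameter is at most the number of rounds after which all products of mixing matrices have only nonzero entries. Up to logarithms, it is therefore no larger than the mixing parameters of \citet{huang}, \citet{liang} and \citet{pulm}. Our bounds go below the diameter as well. Minibatch SGD with messages of unlimited size, flooding all gradients at each step, has the network term $DL\Delta/\epsilon^2$. The term $\tau H\Delta/\epsilon^2$ is smaller by the factor $(D/\tau)(L/H)$. This does not contradict the diameter lower bound of \citet{tyurin}, who assume smoothness of $f$ only. Finally, \eqref{eq:rate3} is the rate that \citet{patel} obtain with a server which reaches \emph{all} clients once every $\tau$ rounds.
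\end{remark}

\begin{remark}[Optimality]
Let $\underline\tau=\max_{n_0\le n/2}\frac{n_0}nD_{n-n_0+1}$. For small $\epsilon$, Theorem~\ref{thm:lower} gives $\Omega(\underline\tau H\Delta/\epsilon^2)$. For equal latencies, $\underline\tau\ge\tau/3$. In general $D_{n-h+1}\le3n\underline\tau/h$ for all $h\in[n]$, so $\mu_1=\cO(\underline\tau\log n)$, and \eqref{eq:taubounds} gives $\tau=\cO(\underline\tau\log^4n)$.

For the noise terms, \citet{arjevani} consider zero-respecting algorithms that may evaluate each sample at two points chosen in advance. For $\epsilon^2$ below a constant times $L\Delta$, they show that $\Omega(L\Delta\sigma^2/\epsilon^4)$ samples are needed under Assumptions~\ref{as:smooth} and~\ref{as:var}, and $\Omega(L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ if Assumption~\ref{as:mss} is added. With identical losses, $T$ rounds supply at most $nKT$ samples.

Now take equal latencies, $H=2L$, and $L\Delta/\epsilon^2$ above a large constant times $\log n$. Then Theorem~\ref{thm:mss} is optimal up to an absolute constant for all $K$ and $\sigma$. So is Theorem~\ref{thm:main} when $\sigma^2\le K\tau\epsilon^2$ or $\sigma^2\ge nK\tau\epsilon^2\log n$. Between these two ranges a gap of at most $\cO(\Lambda)$ remains.
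\end{remark}

\section{Conclusion}

DFedNest solves non-convex DFL on time-varying digraphs with a linear speedup and without bounds on gradients or heterogeneity. Its network term is set by a mean latency and, given enough local work, by the Hessian dissimilarity. These guarantees are for a new algorithm, which asks for more than Push-Sum does. It needs client indices, known latency bounds, memory for $\cO(n+J)$ vectors and a header of $\cO(n^2)$ numbers, so its messages have size $\cO(d)$ only when $n^2=\cO(d)$. The analysis assumes exact arithmetic, and we report no experiments. We have not determined whether the factor $\Lambda$ is necessary for model-sized messages.

\appendix

\section{More details on algorithm implementation}\label{app:sum}

Let $\cC$ contain the pivot and flood in time $R$. Only clients of $\cC$ take part. The input of \textsc{Sum} consists of $\nu$ vectors $\g_1,\dots,\g_\nu$, called \emph{tokens}. They are held by distinct clients of $\cC$, and the list of holders is known throughout $\cC$. While $\nu\ge2$, the following stage of $2R$ rounds replaces the tokens by fewer tokens with the same sum. The last remaining token is flooded.

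\textbf{Coding pass ($R$ rounds).} A \emph{packet} $P$ has a formal support $\supp P\subseteq[\nu]$, a coefficient vector $a(P)\in\R^\nu$, the payload $\sum_la_l(P)\g_l$, and a record described below. The holder of $\g_l$ starts with the \emph{initial packet} whose support is $\{l\}$ and whose coefficient vector is the $l$-th unit vector.

In each round, every client broadcasts its current packet, if it has one. It then processes the received packets in the order of their senders. A client without a packet adopts the received one. A client with current packet $P'$ discards a received packet $P''$ if $\supp P''\subseteq\supp P'$. Otherwise it replaces $P'$ by the \emph{merge} $P$ given by
\[
\supp P=\supp P'\cup\supp P'',\qquad a(P)=\theta'a(P')+\theta''a(P''),
\]
where $\theta',\theta''$ are fresh standard Gaussians, and it combines the payloads in the same way. It stores $P'$ and $P''$, which are the first and second \emph{inputs} of $P$. Each merge enlarges the client's support, so a client makes fewer than $\nu$ merges. Copies of a packet count as the same packet.

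\textbf{Records.} For $l\in\supp P$, the \emph{route} of $l$ starts at $P$. From a merge it moves to the first input if the support of that input contains $l$, and to the second input otherwise. It ends at the initial packet of $l$.

Two routes that separate never meet again. Indeed, suppose $l$ moves to a first input $P'$ and $l'$ moves to the second input. The remaining packets on the route of $l$ have supports inside $\supp P'$, which excludes $l'$, while every packet on the route of $l'$ has $l'$ in its support. Hence the routes form a tree $\mathcal T(P)$ with root $P$ and one leaf for each $l\in\supp P$.

The \emph{record} of $P$ is $\mathcal T(P)$ with its one-child vertices suppressed. Each branching vertex is labeled by the client that made it, a serial number, and the coefficient vectors of its two inputs. A record thus has $\cO(\nu^2)$ entries. To compute the record of a merge, a client prunes the record of $P''$ to the leaves outside $\supp P'$ and joins it to the record of $P'$ under a new root.

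\textbf{Decoding pass ($R$ rounds).} The pivot floods the coefficient vector and the record of its final packet $P^*$. Call a branching vertex of $\mathcal T(P^*)$ \emph{selected} if both of its subtrees have an odd number of leaves. Let $\mathcal P$ consist of the inputs of the selected vertices, together with $P^*$ if $\nu$ is odd. Each such input is assigned to the client that made the selected merge, and $P^*$ is assigned to the pivot. All clients solve
\begin{equation}\label{eq:decode}
\sum_{U\in\mathcal P}c_U\,a(U)=(1,\dots,1).
\end{equation}
A client with assigned packets $U$ takes as its new token the sum of their payloads, weighted by the $c_U$. The old tokens are dropped.

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:sum}
With probability one, simultaneously for all graph sequences in which $\cC$ floods in time $R$, \textsc{Sum} delivers $\sum_l\g_l$ to all of $\cC$ within $(2\lceil\log\nu\rceil+1)R$ rounds.
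\end{lemma}

\begin{proof}
Consider one stage. After each round, a client's support contains its previous support and all supports it received. Since $\cC$ floods in time $R$, we get $\supp P^*=[\nu]$.

Call a vertex of $\mathcal T(P^*)$ odd if its subtree has an odd number of leaves. An odd vertex that is not a leaf has exactly one odd child. Descending through odd children from an odd vertex $U$ therefore leads to a unique leaf $\phi(U)$. The vertices with $\phi(U)=l$ form an initial segment of the path from leaf $l$ to the root. Let $U_l$ be the highest of them.

Either $U_l$ is the root and $\nu$ is odd, or the parent of $U_l$ is not odd. In the second case the parent has two odd children and is selected. So $U_l\in\mathcal P$. Conversely, every $U\in\mathcal P$ is odd and has no odd parent, so $U=U_{\phi(U)}$. Thus $l\mapsto U_l$ is a bijection from $[\nu]$ to $\mathcal P$. In particular there are $\lfloor\nu/2\rfloor$ selected vertices, and at most $\lceil\nu/2\rceil$ clients obtain a new token. Their identities can be read from the record.

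It remains to show that \eqref{eq:decode} has a unique solution. Regard the Gaussians as drawn in advance, one pair for each client and serial number. Fix the holders and the graphs of the coding pass. They determine all supports and merges, the tree $\mathcal T(P^*)$, and $\mathcal P$. The determinant of the matrix $A=(a_{l'}(U_l))_{l,l'}$ is then a polynomial in the Gaussians.

Evaluate this polynomial at the point where the weight of an input in a merge is $1$ if that edge belongs to $\mathcal T(P^*)$, and $0$ otherwise. By induction from the leaves, $a(U)$ becomes the indicator of the leaves in the subtree of $U$, for every tree vertex $U$. So $A_{ll}=1$. If $l'\ne l$ and $A_{ll'}\ne0$, then $U_l$ lies on the path from $l'$ to the root and $\phi(U_l)\neq l'$, so $U_{l'}$ is strictly below $U_l$. Ordering the indices by the depth of $U_l$ makes $A$ triangular with unit diagonal. The polynomial is therefore not identically zero, and it is almost surely nonzero at the Gaussians.

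There are finitely many choices of holders and graphs, so almost surely $A$ is invertible for all of them at once. By \eqref{eq:decode}, the new tokens have the same sum as the old ones. After at most $\lceil\log\nu\rceil$ stages one token remains, and flooding it takes $R$ rounds.
\end{proof}

By Lemma~\ref{lem:sum}, the iterates are almost surely those obtained with ideal summation. They depend on the samples and on the sets $I^t$, but not on the graphs. They have finite second moments, by induction from Assumptions~\ref{as:smooth} and~\ref{as:var}. We will use that $\Diff_i(\x,\y;b)$ has mean $\nabla f_i(\x)-\nabla f_i(\y)$ and variance at most
\begin{equation}\label{eq:diffvar}
4\sigma^2/b\quad\text{under Assumption~\ref{as:var}},\qquad L^2\|\x-\y\|^2/b\quad\text{under Assumption~\ref{as:mss}}.
\end{equation}

\begin{lemma}\label{lem:est}
Let $\be^t=\bu^t-\nabla f(\x^t)$ and $W=\sum_{t<N}\E\|\x^{t+1}-\x^t\|^2$. Under Assumptions~\ref{as:net}--\ref{as:sim},
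\begin{equation}\label{eq:est1}
\sum_{t<N}\E\|\be^t\|^2\le\frac92H^2W+\frac{2N\sigma^2}{nb_J}+\sum_{j<J}\frac{8N\sigma^2}{m_jb_j}.
\end{equation}
If Assumption~\ref{as:mss} also holds, then
\begin{equation}\label{eq:est2}
\sum_{t<N}\E\|\be^t\|^2\le\frac92H^2W+\frac{2N\sigma^2}{nb_J}+2L^2W\sum_{j<J}\frac{4^j}{m_jb_j}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{One step.} Let $\E_t$ denote expectation given all samples and subsets drawn before step $t$. These determine $\x^0,\dots,\x^t$. If $\lambda(t)=J$, put $\zeta^t=\be^t$ and $\beta^t=0$. Then $\E_t\zeta^t=0$ and $\E_t\|\zeta^t\|^2\le\sigma^2/(nb_J)$.

If $\lambda(t)=j<J$, write $\be^t-\be^{t^-}=\beta^t+\zeta^t$ with $\beta^t=\E_t[\be^t-\be^{t^-}]$. Let
\[
\mathbf h_i=\nabla(f_i-f)(\x^t)-\nabla(f_i-f)(\x^{t^-}).
\]
Then $\sum_{i=1}^n\mathbf h_i=0$ and $\|\mathbf h_i\|\le H\|\x^t-\x^{t^-}\|$. Given also $I^t$, the mean of $\be^t-\be^{t^-}$ is $\frac1{m_j}\sum_{i\in I^t}\mathbf h_i$. Therefore, by \eqref{eq:markov},
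\begin{equation}\label{eq:bias}
\beta^t=\frac1{|\cC_j|}\sum_{i\in\cC_j}\mathbf h_i=-\frac1{|\cC_j|}\sum_{i\notin\cC_j}\mathbf h_i,\qquad
\|\beta^t\|\le2p_jH\|\x^t-\x^{t^-}\|.
\end{equation}
The variance of $\frac1{m_j}\sum_{i\in I^t}\mathbf h_i$ is zero if $m_j=|\cC_j|$. Otherwise $m_j\ge8^j$, and sampling without replacement has variance at most $\max_i\|\mathbf h_i\|^2/m_j$. The law of total variance and \eqref{eq:diffvar} give
\begin{equation}\label{eq:zeta}
\E_t\|\zeta^t\|^2\le8^{-j}H^2\|\x^t-\x^{t^-}\|^2+\frac{4\sigma^2}{m_jb_j}.
\end{equation}
Under Assumption~\ref{as:mss}, $4\sigma^2$ may be replaced here by $L^2\|\x^t-\x^{t^-}\|^2$.

\emph{Ancestors.} Let $\mathcal A(t)=\{t,t^-,(t^-)^-,\dots\}$, ending at the first index of level $J$. It contains at most one index of each level, and
\[
\be^t=\sum_{a\in\mathcal A(t)}\zeta^a+\sum_{a\in\mathcal A(t)}\beta^a .
\]
For $j<J$, let $d_j(t)=\|\x^a-\x^{a^-}\|$ if $\mathcal A(t)$ contains an index $a$ of level $j$, and let $d_j(t)=0$ otherwise. Passing to the parent clears the lowest nonzero binary digit. So an index $a$ of level $j$ lies in $\mathcal A(t)$ exactly when $a\le t<a+2^j$. Moreover,
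\[
\|\x^a-\x^{a^-}\|^2\le2^j\sum_{a^-\le t'<a}\|\x^{t'+1}-\x^{t'}\|^2,
\]
and the intervals $[a^-,a)$ of level $j$ are disjoint. Hence
\begin{equation}\label{eq:dj}
\sum_{t<N}\E\,d_j(t)^2\le4^jW .
\end{equation}

\emph{Bias.} Minkowski's inequality, with \eqref{eq:bias}, \eqref{eq:dj} and \eqref{eq:markov}, gives
\[
\Big(\sum_{t<N}\E\Big\|\sum_{a\in\mathcal A(t)}\beta^a\Big\|^2\Big)^{1/2}\le\sum_{j<J}2p_jH\,2^j\sqrt W\le\frac12H\sqrt W .
\]

\emph{Variance.} The $\zeta^a$ are martingale differences and the sets $\mathcal A(t)$ are deterministic, so cross terms vanish. By \eqref{eq:zeta} and \eqref{eq:dj},
\[
\sum_{t<N}\E\Big\|\sum_{a\in\mathcal A(t)}\zeta^a\Big\|^2\le\frac{N\sigma^2}{nb_J}+\sum_{j<J}\Big(2^{-j}H^2W+\frac{4N\sigma^2}{m_jb_j}\Big).
\]
Under Assumption~\ref{as:mss}, $4N\sigma^2$ may be replaced by $4^jL^2W$. Both claims now follow from $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ and $\sum_j2^{-j}\le2$.
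\end{proof}

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:net}--\ref{as:sim} hold, and let $\eta=1/(16L)$ and $HQ\le2L$. In Option I,
\[
\E\|\nabla f(\hat\x)\|^2\le\frac{32L\Delta}{NQ}+3\sigma^2\Big(\frac2{nb_J}+\sum_{j<J}\frac8{m_jb_j}+\frac4b\Big).
\]
In Option II, suppose that Assumption~\ref{as:mss} holds, that $b=Q$, and that $Q^2\sum_{j<J}4^j/(m_jb_j)\le7$. Then
\[
\E\|\nabla f(\hat\x)\|^2\le\frac{32L\Delta}{NQ}+\frac{6\sigma^2}{nb_J}.
\]
\end{lemma}

\begin{proof}
Put $V_t=\sum_{k<Q}\E\|\bv_k^t\|^2$, $V=\sum_{t<N}V_t$ and $X=\sum_{t<N}\sum_{k<Q}\E\|\bv_k^t-\nabla f(\y_k^t)\|^2$. By smoothness,
\[
f(\y-\eta\bv)\le f(\y)-\frac\eta2\|\nabla f(\y)\|^2-\frac\eta2(1-L\eta)\|\bv\|^2+\frac\eta2\|\bv-\nabla f(\y)\|^2 .
\]
Summing over all $NQ$ updates gives
\begin{equation}\label{eq:descent}
NQ\,\E\|\nabla f(\hat\x)\|^2\le32L\Delta-\tfrac{15}{16}V+X .
\end{equation}

In both options,
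\[
\bv_k^t-\nabla f(\y_k^t)=\be^t+\big[\nabla(f_1-f)(\y_k^t)-\nabla(f_1-f)(\x^t)\big]+\bz_k^t ,
\]
where $\bz_0^t=0$. In Option I, $\bz_k^t$ is the centered error of one call of $\Diff_1$, so $\E\|\bz_k^t\|^2\le4\sigma^2/b$. In Option II, it is the sum of the centered errors of $k$ successive calls. These are martingale differences, so \eqref{eq:diffvar} gives $\E\|\bz_k^t\|^2\le L^2\eta^2V_t/b$.

By Cauchy--Schwarz, $\E\|\y_k^t-\x^t\|^2\le k\eta^2V_t$ for $k\le Q$. In particular $W\le Q\eta^2V$, and
\[
X\le3Q\sum_{t<N}\E\|\be^t\|^2+\frac32H^2\eta^2Q^2V+3\sum_{t,k}\E\|\bz_k^t\|^2 .
\]
Insert Lemma~\ref{lem:est}. Since $H\eta Q\le1/8$, the terms that contain $H$ add up to at most $(\frac{27}2+\frac32)H^2\eta^2Q^2V\le\frac{15}{64}V$. In Option I, \eqref{eq:est1} gives
\[
X\le\tfrac{15}{64}V+3NQ\sigma^2\Big(\frac2{nb_J}+\sum_{j<J}\frac8{m_jb_j}+\frac4b\Big).
\]
In Option II, \eqref{eq:est2} gives
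\[
X\le\tfrac{15}{64}V+(42+3)L^2\eta^2V+\frac{6NQ\sigma^2}{nb_J}=\tfrac{105}{256}V+\frac{6NQ\sigma^2}{nb_J}.
\]
In each case the coefficient of $V$ is below $15/16$, and \eqref{eq:descent} completes the proof.
\end{proof}

\begin{lemma}\label{lem:rounds}
Under Assumption~\ref{as:net}, if $2^J\ge n$, then Algorithm~\ref{alg} ends after
\[
T=\cO\Big(D\log n+N\tau\log(2m)+\frac1K\Big[N\sum_{j<J}2^{-j}b_j+(1+N2^{-J})b_J+Nb(Q-1)\Big]\Big)\quad\text{rounds.}
\]
\end{lemma}

\begin{proof}
At most $N2^{-j}$ steps have level $j<J$, and at most $1+N2^{-J}$ have level $J$. A step of level $j$ spends at most $\lceil2b_j/K\rceil+\lceil2b(Q-1)/K\rceil$ rounds on gradients. This accounts for the bracket, up to $2N\le2N\tau$ rounds lost to the ceilings.

By Lemma~\ref{lem:sum}, a step of level $j$ spends at most $2(\lceil\log m_j\rceil+1)R_j$ rounds on communication. For $j<J$, \eqref{eq:cores} and $1<s\le2$ give
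\[
\log m_j\le3j+\log m,\qquad 2^{-j}R_j\le\frac{\mu_s}{p_0}\,2^{-j\frac{s-1}{2s}}\le\frac{\mu_s}{p_0}\,2^{-j\frac{s-1}4}.
\]
We have $1/p_0=\cO(1/(s-1))$ and $\sum_{j\ge0}(1+j)2^{-j(s-1)/4}=\cO(1/(s-1)^2)$. So the levels below $J$ use $\cO(N\mu_s(s-1)^{-3}\log(2m))=\cO(N\tau\log(2m))$ rounds in total.

Level $J$ and the final flood use $\cO((1+N/n)D\log n)$ rounds. Since $D\le n^{1/s}\mu_s$,
\[
\frac{D\log n}n\le\mu_s\,n^{-(s-1)/2}\log n=\cO\Big(\frac{\mu_s}{s-1}\Big)=\cO(\tau).\qedhere
\]
\end{proof}

\subsection{Proofs of the upper bounds}\label{app:main}

In all cases we take
\[
\eta=\frac1{16L},\quad N_0=\Big\lceil\frac{64L\Delta}{\epsilon^2}\Big\rceil,\quad S=1+\Big\lceil\frac{204\sigma^2}{\epsilon^2}\Big\rceil,\quad b_J=\Big\lceil\frac Sn\Big\rceil,\quad N=\Big\lceil\frac{N_0}Q\Big\rceil .
\]
The integer $Q$ will satisfy $1\le Q\le Q_0:=\min\{N_0,\lfloor2L/H\rfloor\}$, where $Q_0=N_0$ if $H=0$. Then $HQ\le2L$, and
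\begin{equation}\label{eq:common}
N_0=\cO\Big(\frac{L\Delta}{\epsilon^2}\Big),\qquad N_0\le NQ\le2N_0,\qquad \frac{32L\Delta}{NQ}\le\frac{\epsilon^2}2,\qquad \frac{N_0}{Q_0}\le1+\frac{N_0H}L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Option I with $J=\lceil\log n\rceil$, $b=S$, and $b_j=\lceil2^{j/2}S/m_j\rceil$ for $j<J$. Since $\sum_{j\ge0}2^{-j/2}\le7/2$, Lemma~\ref{lem:descent} gives
\[
\E\|\nabla f(\hat\x)\|^2\le\frac{\epsilon^2}2+\frac{3(2+28+4)\sigma^2}S\le\epsilon^2
\]
for all admissible $m$ and $Q$. By \eqref{eq:markov}, $m_j\ge m/2$. Thus $\sum_{j<J}2^{-j}b_j$ and $b_J$ are both $\cO(1+S/m)$, and Lemma~\ref{lem:rounds} gives
\[
T=\cO\Big(D\log n+N\Big[\tau\log(2m)+\frac S{mK}+\frac{(Q-1)S}K\Big]\Big).
\]

First choose $Q=1$ and $m=\min\{n,\lceil S/(K\tau)\rceil\}$. Then $N=N_0$, $\log(2m)=\cO(\Lambda)$ and $S/(mK)\le\tau+S/(nK)$. Hence $T=\cO(D\log n+T_1)$.

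Next choose $Q=Q_0$ and $m=1$. Then $T=\cO(D\log n+N\tau+N_0S/K)$. By \eqref{eq:common}, $N=\cO(1+H\Delta/\epsilon^2)$. Since $\tau\le D$, we get $T=\cO(D\log n+T_2)$. The better of the two choices proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mss}]
Use Option II with $m=1$ and $Q=b=\min\{Q_0,\lfloor\sqrt{K\tau}\rfloor\}$. Let $2^J$ be the least power of two that is at least $\max\{n,\sqrt S/Q\}$. For $j<J$ put
\[
w_j=2^{\min\{j,\,J-1-j\}/2},\qquad b_j=\big\lceil Q^24^jw_j/m_j\big\rceil .
\]
Then $Q^2\sum_j4^j/(m_jb_j)\le\sum_j1/w_j\le7$. Lemma~\ref{lem:descent} gives $\E\|\nabla f(\hat\x)\|^2\le\epsilon^2/2+6\sigma^2/S\le\epsilon^2$.

We now count rounds. We have $1/m_j\le8^{-j}+2/n$. The bound $w_j\le2^{j/2}$ gives $\sum_j4^{-j}w_j=\cO(1)$, and the bound $w_j\le2^{(J-1-j)/2}$ gives $\sum_j2^jw_j=\cO(2^J)$. Since $2^J\le2(n+\sqrt S/Q)$,
\[
\sum_{j<J}2^{-j}b_j=\cO\Big(Q^2+\frac{Q^22^J}n\Big)=\cO\Big(Q^2+\frac{Q\sqrt S}n\Big).
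\]
Since $2^J\ge\sqrt S/Q$, we also have $(1+N2^{-J})b_J\le2N+S/n+NQ\sqrt S/n$. Finally, $b(Q-1)\le Q^2\le K\tau$. Lemma~\ref{lem:rounds} and \eqref{eq:common} now give
\[
T=\cO\Big(D\log n+N\tau+\frac{N_0\sqrt S+S}{nK}\Big),\qquad
N=\cO\Big(1+\frac{H\Delta}{\epsilon^2}+\frac{N_0}{\sqrt{K\tau}}\Big).
\]
The theorem follows from $\tau\le D$, $\sqrt S=\cO(1+\sigma/\epsilon)$ and $1/(nK)\le\sqrt{\tau/K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\epsilon^2$ be a large absolute constant times the expression in the rate to be proved. If $\epsilon^2>2L\Delta$, output $\x^0$, which satisfies $\|\nabla f(\x^0)\|^2\le2L\Delta$. Otherwise apply the bound $T_1$, the bound $T_2$ or Theorem~\ref{thm:mss}, respectively. For \eqref{eq:rate1} we have $\epsilon^2\ge\tau L\Delta/T$, so $\Lambda$ is at most the logarithm displayed there. In each case the terms that depend on $\epsilon$ use at most $T/2$ rounds. The start-up term does too, if $c_0$ is large.
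\end{proof}

\subsection{Proof of the lower bound}

We split the chain function of \citet{carmon} into its odd and even links, as in \citet{huang}. For $M\ge1$ and $\x\in\R^M$, that function is $G=\sum_{l=1}^MG_l$, where
\[
G_1(\x)=-\Psi(1)\Phi(x_1),\qquad G_l(\x)=\Psi(-x_{l-1})\Phi(-x_l)-\Psi(x_{l-1})\Phi(x_l)\quad(l\ge2).
\]
Here $\Psi$ and $\Phi$ are fixed smooth functions that are bounded together with their first two derivatives, and $\Psi=0$ on $(-\infty,1/2]$. We use two known facts \citep[Lemma~2]{arjevani}: $G(0)-\inf G\le12M$, and $\|\nabla G(\x)\|\ge1$ whenever $x_M=0$.

Let $G_{\rm odd}$ and $G_{\rm even}$ be the sums over odd and even $l$. In each of them the summands involve disjoint coordinates, so both are $\ell_0$-smooth for an absolute constant $\ell_0$. For $l\ge2$, $\nabla G_l(\x)$ is supported on $\{l-1,l\}$, and it vanishes if $x_{l-1}=0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
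Let $c=1/(96\ell_0)$ and $M=\lfloor cn_0H\Delta/(n\epsilon^2)\rfloor$. We may assume $M\ge2$, since otherwise the bound is negative.

\emph{Network.} Let $D_i'$ be the power of two in $(D_i/2,D_i]$. Client $i$ is awake in round $r\ge0$ if $D_i'$ divides $r+1$, and $\mathcal G(r)$ is the complete digraph on the clients that are awake. Among any $R$ consecutive rounds there is one in which all of $\cC(R)$ is awake. So Assumption~\ref{as:net} holds.

\emph{Losses.} Put $\gamma=4\ell_0n\epsilon/(n_0H)$. The first $n_0$ clients have the loss $\frac{H\gamma^2}{2\ell_0}G_{\rm odd}(\x/\gamma)$. The last $n_0$ clients have the loss $\frac{H\gamma^2}{2\ell_0}G_{\rm even}(\x/\gamma)$. The other losses are zero, and all gradients are exact. Every $f_i$, and hence $f$, is $H/2$-smooth. So Assumptions~\ref{as:smooth}--\ref{as:mss} hold. Moreover $f(\x)=2\epsilon\gamma\,G(\x/\gamma)$. Thus $f(0)-\inf f\le24M\epsilon\gamma\le\Delta$, and $\|\nabla f(\x)\|\ge2\epsilon$ whenever $x_M=0$.

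\emph{Progress.} Divide time into blocks of $D'=D'_{n-n_0+1}$ rounds. The last $n_0$ clients can exchange messages with the others only at the end of a block. We claim that after $l$ blocks, all vectors in the network are supported on the first $l$ coordinates.

This holds for $l=0$. During block $l+1$, coordinate $l+1$ can first appear only at a client whose loss contains $G_{l+1}$. To produce coordinate $l+2$, a client whose loss contains $G_{l+2}$ must query a point with $x_{l+1}\ne0$. Such clients lie on the other side of the cut, so they cannot receive coordinate $l+1$ before the final communication of the block. This proves the claim.

Hence any output produced within $(M-1)D'$ rounds has $\hat x_M=0$ and $\|\nabla f(\hat\x)\|\ge2\epsilon$. Since $D'>D_{n-n_0+1}/2$ and $M-1\ge cn_0H\Delta/(n\epsilon^2)-2$, the theorem follows.
\end{proof}

\end{document}
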